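\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\one}{\mathbf{1}}

\title{The price of irreversibility in learning to cover:\\ minimax regret on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of learning to cover on bounded-degree networks. A decision-maker irreversibly opens facilities over $T$ periods, observes which ones succeed, and must cover $m$ customers with high probability from a pool of $\Theta(m)$ candidates. We postulate no learning curve: the success probabilities are only known to lie in a model class, and the policy may choose any facilities. Suppose that a zone of $n$ facilities shares at most about $n^\sigma$ customers with the rest of the network. For model classes of bounded dimension, the optimal regret against a fully-learned benchmark is, up to logarithmic factors,
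\[
m^{\max\left\{\frac{1}{2-2^{1-T}},\ \frac{2}{4-\sigma}\right\}}.
\]
For generalized linear models, the second exponent becomes $\frac{2\sigma}{1+2\sigma}$. The first exponent is the familiar cost of batching. The second is a cost of irreversibility, and no number of periods removes it. For general classes, the best achievable regret is $m^{2/3}$ on arbitrary networks and $m^{4/7}$ on two-dimensional ones, and these rates are reached with two and three periods, respectively. For generalized linear models, dimension two is exactly the threshold beyond which irreversibility changes the exponent. The upper bounds come from an algorithm that deploys near-optimal plans inside small pilot zones.
\end{abstract}

\section{Introduction}

An organization that rolls out many facilities often learns which sites work by opening some of them. A pilot has two possible costs. Its facilities are chosen with little data, so they may be poor. They also stay in place, so they may not fit the plan that the data eventually recommend. The second cost arises when facilities share customers, because the value of a site then depends on which of its neighbors are open.

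\begin{example}[Clinic layouts]
A region can be tiled by clinics in schools or by clinics in pharmacies. Each layout has little internal overlap, but service areas overlap or leave gaps where the two layouts meet. A planner who pilots one layout in a district and adopts the other elsewhere pays for this mismatch along the district's border.
\end{example}

\begin{example}[Referral networks]
Specialized centers may share patients through referrals that ignore distance. It can then happen that every group of centers shares a constant fraction of its patients with the others. Such a pilot has no interior, and abandoning its layout wastes a constant fraction of the investment.
\end{example}

Jacquillat and Li (2024) introduced \emph{learning to cover} to study such deployments. They model the failure rate of a selected facility as a given function of the number of past attempts, decaying at a rate $r$. They obtain a regret of order $m^{(1-r)/(1-r^T)}$, which equals $m^{1/(2-2^{1-T})}$ at the statistical rate $r=1/2$. They prove the same rate on networks when the error decays to zero, and they leave the networked regret open under residual noise. They also ask what happens when the decision-maker uses the predictions to discriminate between facilities.

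This paper answers these questions in the minimax sense. We study the statistical problem that underlies the learning curve, with the following elements:
\begin{itemize}
\item[--] Unknown success probabilities. They are only known to lie in a model class. We impose no margin, identifiability or Fisher-information condition.
\item[--] Unrestricted policies. The decision-maker chooses which facilities to open, and how many, as a function of all past outcomes.
\item[--] Arbitrary geometry. A boundary exponent $\sigma\in[0,1]$ ranges from corridors ($\sigma=0$) through the plane ($\sigma=1/2$) to all bounded-degree networks ($\sigma=1$).
\end{itemize}

\subsubsection*{Contributions.}

Our main result gives the minimax regret, up to logarithmic factors, as a function of the horizon, the geometry and the size of the model class (Theorem~\ref{thm:general}). With $M$ candidates and a class of complexity $d$, it is
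\[
d^{1-a}M^{a},\qquad a=\max\left\{\frac1{2-2^{1-T}},\frac{2}{4-\sigma}\right\}.
\]
The second term also binds for fully sequential policies. Geometry therefore caps the number of useful periods at $\lceil 2+\log_2(1/\sigma)\rceil$. This effect cannot appear under a common learning curve, because data then never change which layout is best.

We also solve the parametric case, which includes logistic models (Theorem~\ref{thm:param}). The second term becomes $2\sigma/(1+2\sigma)$. The exponent of Jacquillat and Li with $r=1/2$ is thus the minimax exponent for every horizon if and only if $\sigma\le1/2$.

The upper bounds rest on two tools. An exchange lemma shows that committing to a plan inside one zone costs, on average, a proportional share of that plan's suboptimality plus the zone's boundary. This holds even though the coverage target couples all zones. A weighted choice of zones then makes clustered samples as informative as we need, for any model class.

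The lower bounds come from networks with many incompatible layouts. In the plane, take $K$ layouts, each compatible with its own $1/K$ fraction of the uncertain facilities. One of these groups may have an advantage of $K^{-1/2}$, which is worth about $M/K^{3/2}$. Testing a layout takes $K$ observations and leaves a border of length $K$, so testing all of them costs $K^2$. The two costs balance at $M^{4/7}$.

\section{Literature Review}

The closest work is Jacquillat and Li (2024), from which we take the problem, the chance constraint and the benchmark. Their theorems concern the learning-curve model, and ours do not contradict them. The qualitative idea that irreversible actions forgo the value of future information goes back to Arrow and Fisher (1974) and Henry (1974).

The exponent $1/(2-2^{1-T})$ comes from batched bandits (Perchet et al.\ 2016, Gao et al.\ 2019), and our Lemma~\ref{lem:horizon} adapts their lower bound. Gaucher (2020) and Devale et al.\ (2026) study learning from a pool whose items can each be selected once, with payoffs that add across items. Agarwal et al.\ (2019) and Ghuge et al.\ (2021) study stochastic submodular cover in few rounds. They obtain multiplicative guarantees for a known distribution, whereas we seek additive regret for an unknown one.

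Our algorithm uses ideas from contextual bandits. Its logarithmic barrier is a form of inverse-gap weighting (Abe and Long 1999, Foster and Rakhlin 2020, Foster et al.\ 2020); see Qin and Zhang (2026) for combinatorial semi-bandits with general function classes. The induction in Lemma~\ref{lem:pilots}, which compares estimated and true suboptimality, follows Agarwal et al.\ (2014) and Simchi-Levi and Xu (2022). In those models, past actions do not constrain future ones.

Regret exponents above $1/2$ are known for adversarial bandits with switching or movement costs (Dekel et al.\ 2014, Koren et al.\ 2017) and for weakly observable feedback graphs (Alon et al.\ 2015). Here, the environment is stationary and every opened facility is observed. Cluster designs under interference also trade boundaries against sample size (Ugander et al.\ 2013, Leung 2022, Jia et al.\ 2024). There, boundaries contaminate the observations. Here, they leave a cost in the final solution.

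\section{The online learning and optimization setting}\label{sec:setting}

\subsection{Decision-making environment and benchmark}

Let $\calF=\{1,\dots,M\}$ be the candidate facilities. Each customer $j$ can be served by a known nonempty set $\calF_j\subseteq\calF$. Facility $i$ can be attempted once, with outcome $Y_i\sim\mathrm{Ber}(\eta_i)$. Outcomes are independent. The vector $\eta$ is unknown and belongs to a known class $\calH\subseteq[0,1]^M$.

For $S\subseteq\calF$, let $\cov(S)$ be the number of customers $j$ such that $Y_i=1$ for some $i\in S\cap\calF_j$. Let $F_f(S)$ be its expectation when $\eta=f$. The function $F_f$ is monotone and submodular.

A \emph{$T$-period policy} chooses sets $O_1\subseteq\dots\subseteq O_T$ of opened facilities. The set $O_t$ may depend on internal randomness and on the outcomes in $O_{t-1}$. Given a target $m$ and $\delta\le1/2$, the policy is \emph{feasible} if
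\[
\P_\eta[\cov(O_T)\ge m]\ge1-\delta\qquad\text{for all }\eta\in\calH .
\]

\subsubsection*{Benchmark.}
The fully-learned benchmark knows $\eta$ and solves the single-period problem. We set
\[
\widehat m(\eta)=\min\{|S|:\P_\eta[\cov(S)\ge m]\ge1-\delta\},\qquad
\texttt{Reg}=\max_{\eta\in\calH}\big(\E_\eta|O_T|-\widehat m(\eta)\big).
\]

We let $M\to\infty$. The horizon $T$ and the parameters $\sigma,D,\kappa,\xi,\ell,L$ introduced below are fixed, and constants in $\calO(\cdot)$ and $\Omega(\cdot)$ depend only on them. Logarithms are natural unless a base is shown.

\subsection{Network assumptions}

For $Z\subseteq\calF$, let $\partial Z$ be the number of customers $j$ such that $\calF_j$ meets both $Z$ and $\calF\setminus Z$. An \emph{interval} is a set of consecutively numbered facilities.

\begin{assumption}[Geometry]\label{ass:geometry}
Each facility can serve at most $D$ customers. The facilities are numbered so that $\partial I\le\kappa|I|^\sigma\log M$ for every interval $I$.
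\end{assumption}

One can think of the numbering as a space-filling curve. Every bounded-degree network satisfies the assumption with $\sigma=1$. Facilities with no shared customers, or placed along a corridor of bounded width, satisfy it with $\sigma=0$. Intermediate values come from separators, through a balancing argument in the style of Bhatt and Leighton (1984).

\begin{proposition}\label{prop:sep}
Let $0<\sigma<1$, and let each facility serve at most $D$ customers. Suppose that every set of $n\ge2$ facilities splits into two parts of size at most $2n/3$, with $\calO(n^\sigma)$ customers adjacent to both parts. Then some numbering satisfies $\partial I=\calO(|I|^\sigma)$ for every interval $I$.
\end{proposition}

In particular, planar networks have $\sigma=1/2$ by the separator theorem of Lipton and Tarjan (1979). We also require some spare capacity.

\begin{assumption}[Feasibility]\label{ass:slack}
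There is $\xi>0$ such that $F_f(\calF)\ge m+\xi M$ for all $f\in\calH$.
\end{assumption}

\subsection{Statistical assumptions}

\begin{assumption}[Model class]\label{ass:class}
The class $\calH$ is finite, and $\log(|\calH|M/\delta)\le d\le M^{0.9}$.
\end{assumption}

Finiteness is a convenience. Classes of bounded pseudo-dimension are covered with $d=\calO(\log(M/\delta))$; see Remark~\ref{rem:infinite}.

\begin{definition}\label{def:param}
The class is \emph{parametric} if there are vectors $x_1,\dots,x_M\in\mathbb R^\ell$ and $L\ge1$ such that, for any $f,f'\in\calH$, some $u\in\mathbb R^\ell$ satisfies
\[
|x_i^\top u|\le|f_i-f'_i|\le L|x_i^\top u|\qquad\text{for all }i\in\calF .
\]
\end{definition}

This includes linear models, and logistic models with a bounded index.

\section{Minimax Regret on Networks}\label{sec:main}

\subsection{A pilot-zone algorithm}

The algorithm has a general version and a parametric version. Let $\bar e=1-\sigma/2$ in the first and $\bar e=1/\max\{1,2\sigma\}$ in the second. Define
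\begin{equation}\label{eq:param}
e_t=\min\{1-2^{-t},\bar e\},\quad a=\frac1{1+e_{T-1}},\quad b=\Big(\frac Md\Big)^{a},\quad R=db,\quad \eps_t=b^{-e_t}.
\end{equation}
Here $R=d^{1-a}M^a$ is the target regret and $\eps_t$ is the accuracy sought after period $t$. Period $t\in\{2,\dots,T-1\}$ draws up to $k_t$ zones of size at most $n_t$, where
\[
(n_t,k_t)=\begin{cases}\big(b,\ \lceil d/(b\eps_t^2)\rceil\big)&\text{in the general version,}\\
\big(\eps_t^{-2},\ \lceil100L^2\ell d\rceil\big)&\text{in the parametric version.}\end{cases}
\]
Set $\rho_t=n_t/(5M)$, $\Lambda=4/\xi$, $A=114\Lambda D$, and define the buffer $\Delta=D\sqrt{TdM}$. We evaluate a \emph{plan} $S\subseteq\calF$ by its penalized cost
\[
\Psi_f(S)=|S|+\Lambda\,(m-F_f(S))_+ .
\]
After period $t$, we compute a least-squares estimate and a confidence set:
\[
\widehat f^{\,t}\in\arg\min_{f\in\calH}\sum_{i\in O_t}(f_i-Y_i)^2,\qquad
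\calV_t=\Big\{f\in\calH:\sum_{i\in O_t}(f_i-\widehat f^{\,t}_i)^2\le2d\Big\}.
\]
All ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{Pilot zones.}\label{alg}\small
\textbf{Period 1.} Open each facility independently with probability $R/M$.

\smallskip
\textbf{Periods $t=2,\dots,T-1$.} Set $O=O_{t-1}$. Repeat Steps 1--3 a total of $k_t$ times, without observing any outcome. Then set $O_t=O$.
\begin{enumerate}
\item \textbf{Optimize.} Find a distribution $q$ over plans $S\supseteq O$ that minimizes
\[
\E_{S\sim q}\Psi_{\widehat f^{\,t-1}}(S)-A\eps_{t-1}\sum_{i\in\calF}\log p_i,\qquad\text{where }p_i=\P_{S\sim q}[i\in S].
\]
\item \textbf{Form zones.} Set $w_i=0$ for $i\in O$. For $i\notin O$, set $w_i=1/p_i$ in the general version. In the parametric version, set $w_i=(M/\ell)\,x_i^\top\Sigma^+x_i$, where $\Sigma^+$ is the pseudo-inverse of $\Sigma=\sum_{i\notin O}p_ix_ix_i^\top$.

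For each plan $S$, give facility $i$ the load $1+w_i\one\{i\in S\}$. Scan $\calF$ from left to right, and start a new interval whenever the next facility would raise the load of the current nonempty interval above $n_t$. These intervals are the \emph{zones} of $S$.
\item \textbf{Draw.} Select each pair (plan $S$, zone $I$ of $S$) with probability $\rho_tq(S)$, and add $S\cap I$ to $O$. With the remaining probability, add nothing.
\end{enumerate}
\textbf{Period $T$.} Let $O_T$ be a smallest superset of $O_{T-1}$ with $F_f(O_T)\ge m+\Delta$ for all $f\in\calV_{T-1}$.
\end{algorithm}

We call one pass through Steps 1--3 a \emph{draw}. At most one pair is selected in each draw. Section~\ref{app:prelim} checks that all steps are well defined.

\subsection{Matching upper and lower bounds}

\begin{theorem}[General classes]\label{thm:general}
Fix $T\ge2$ and $\sigma\in[0,1]$, and let
\[
a=\max\left\{\frac1{2-2^{1-T}},\ \frac2{4-\sigma}\right\}.
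\]
The following hold for all large $M$.
\begin{itemize}
\item[(i)] Under Assumptions~\ref{ass:geometry}--\ref{ass:class}, the general version of Algorithm~\ref{alg} is feasible and has regret $\calO(d^{1-a}M^a\log M)$.
\item[(ii)] Let $M^{-2}\le\delta\le M^{-1/2}$ and $4\log M\le d\le M^{0.9}$. There is an instance with $m=2M$ on which every feasible $T$-period policy has regret $\Omega(d^{1-a}M^a/\log M)$. It satisfies Assumptions~\ref{ass:geometry}--\ref{ass:class} with $D=18$, $\xi=1$ and an absolute constant $\kappa$.
\item[(iii)] If the second term attains the maximum in $a$, then (ii) holds for policies with any number of periods.
\end{itemize}
\end{theorem}

\begin{theorem}[Parametric classes]\label{thm:param}
For parametric classes and the parametric version of Algorithm~\ref{alg}, statements (i)--(iii) hold with
\[
a=\max\left\{\frac1{2-2^{1-T}},\ \frac{2\sigma}{1+2\sigma}\right\},
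\]
where in (ii) and (iii) we take $d=4\log M$, $\ell\le2$ and $L=1$.
\end{theorem}

Both values of $a$ agree with Equation~\eqref{eq:param}. We outline the argument here. Complete proofs are in Sections~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Sketch of the proof: upper bounds.}
We measure the effect of past commitments by the cost of their best completion,
\[
W(O)=\min_{S\supseteq O}\Psi_\eta(S).
\]
The first lemma bounds the increase in $W$ when a plan is deployed in one zone.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $S\supseteq O$. Let $I_1,\dots,I_J$ partition $\calF$ into intervals whose subintervals all have boundary at most $\beta$. Then
\[
\sum_{k=1}^J\big[W(O\cup(S\cap I_k))-W(O)\big]\le2\big[\Psi_\eta(S)-W(O)\big]+4\Lambda J(\beta+D).
\]
\end{lemma}

The second lemma shows that the zones are informative. In the general version, the scattered openings of period 1 limit the large errors. The loads then ensure that no single zone carries too much of the evidence on the remaining errors.

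\begin{lemma}[Estimation]\label{lem:estimation}
There is an event $\calE$ of probability at least $1-T\delta/M$ on which the following hold for all $t\le T-1$ and $f\in\calV_t$. First, $\eta\in\calV_t$ and $\sum_{i\in\calF}|f_i-\eta_i|\le5\eps_1M$. Second, if $t\ge2$, the marginals $p$ of some draw of period $t$ satisfy
\[
\sum_{i\in S}|f_i-\eta_i|\le111\,\eps_tM+\eps_t\sum_{i\in S}\frac1{p_i}\qquad\text{for all }S\subseteq\calF .
\]
\end{lemma}

Together, these bound the cost of the pilots and of the final period. Let $r(S)=\Psi_\eta(S)-W(\emptyset)\ge0$.

\begin{lemma}[Pilots]\label{lem:pilots}
On $\calE$, for all $t\le T-1$, $f\in\calV_t$ and $S\supseteq O_t$,
\begin{equation}\label{eq:accuracy}
\Lambda|F_f(S)-F_\eta(S)|\le r(S)/2+A\eps_tM .
\end{equation}
Moreover, $\E[W(O_{T-1})-W(\emptyset)]=\calO(R\log M)$.
\end{lemma}

\begin{lemma}[Expansion]\label{lem:final}
Algorithm~\ref{alg} is feasible, and
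\[
\E|O_T|\le\widehat m(\eta)+\tfrac32\E[W(O_{T-1})-W(\emptyset)]+\calO(R).
\]
\end{lemma}

\paragraph{Sketch of the proof: lower bounds.}
The hard instances contain a large reserve of facilities that always succeed and cover nine customers each. This fixes the price of an opening, so we define the \emph{profit} of a set $S$ as $\cov(S)-9|S|$.

A \emph{block of size $N$} is a network with at most $7N\log N$ facilities, together with a prior on at most $N$ models. Each facility serves at most $18$ customers, and every interval satisfies $\partial I\le\kappa_0|I|^\sigma\log N$ for an absolute constant $\kappa_0$. Under a given model, the \emph{deficit} of a policy is the largest expected profit of a fixed set minus the expected profit of the policy.

\begin{lemma}[Cost of irreversibility]\label{lem:geometry}
Let $N$ be large. If $\sigma>0$, there is a block of size $N$ on which every policy, with any number of periods, has prior-average deficit $\Omega(N^{2/(4-\sigma)})$. If $\sigma>1/2$, there is a parametric block with $\ell=2$ and $L=1$ on which this deficit is $\Omega(N^{2\sigma/(1+2\sigma)})$.
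\end{lemma}

\begin{lemma}[Cost of batching]\label{lem:horizon}
For large $N$, there is a parametric block of size $N$, with $\ell=L=1$ and no shared customers, on which every $T$-period policy has prior-average deficit $\Omega(N^{1/(2-2^{1-T})})$.
\end{lemma}

The lower bounds follow by placing $\Theta(d/\log M)$ independent blocks of size $\Theta(M/d)$ next to the reserve.

\section{Discussion of results and managerial implications}

Table~\ref{tab} reports the exponents in representative cases.

\begin{table}[ht]
\centering\small
\caption{Minimax regret exponent $a$. Bold entries cannot be improved with more periods.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Class & Network & $T=2$ & $T=3$ & $T=4$ & $T=5$\\
\midrule
General & Corridor ($\sigma=0$) & 2/3 & 4/7 & 8/15 & 16/31\\
 & Plane ($\sigma=1/2$) & 2/3 & \textbf{4/7} & \textbf{4/7} & \textbf{4/7}\\
 & $\sigma=2/3$ & 2/3 & \textbf{3/5} & \textbf{3/5} & \textbf{3/5}\\
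 & Arbitrary ($\sigma=1$) & \textbf{2/3} & \textbf{2/3} & \textbf{2/3} & \textbf{2/3}\\
\midrule
Parametric & Corridor or plane ($\sigma\le1/2$) & 2/3 & 4/7 & 8/15 & 16/31\\
 & $\sigma=2/3$ & 2/3 & \textbf{4/7} & \textbf{4/7} & \textbf{4/7}\\
 & Arbitrary ($\sigma=1$) & \textbf{2/3} & \textbf{2/3} & \textbf{2/3} & \textbf{2/3}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Geometry caps the number of useful periods.}
The exponent in Theorem~\ref{thm:general} equals $2/(4-\max\{\sigma,2^{2-T}\})$, so it stops decreasing once $2^{2-T}\le\sigma$. On arbitrary networks, one random pilot followed by expansion attains the optimal exponent, and the hard instance needs only three models. For $\sigma=1/2$, the hard blocks can be laid out on planar grids of districts. Each district has $\calO(\log M)$ facilities and shares customers only with its four neighbors.

\paragraph{The plane is a threshold for parametric models.}
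A zone of $n$ facilities estimates a parameter to accuracy $n^{-1/2}$. Running a layout that is worse by this amount costs $n^{1/2}$ inside the zone, and abandoning it costs $n^\sigma$ along the border. The second cost dominates exactly when $\sigma>1/2$.

\paragraph{Pilot design.}
The algorithm starts with a scattered pilot and continues with contiguous ones, each of which is a piece of a plausible final plan. With a parametric model, the number of zones stays fixed and their size grows. With a general model, their size stays fixed and their number grows.

\paragraph{Scope.}
The rates are worst-case over networks with a given $\sigma$, and the two bounds differ by a factor $\calO(\log^2M)$. The results are statistical: we do not claim that Algorithm~\ref{alg} runs in polynomial time. The upper bounds are relative to the single-period benchmark, whereas the lower bounds also apply to any stronger benchmark. The hard instances mix uncertain facilities with facilities that always succeed.

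\section{Conclusion}

This paper characterized the minimax regret of learning to cover on bounded-degree networks, with noisy outcomes and unrestricted policies. The regret is the larger of a batching term, which improves quickly with the horizon, and a geometric term, which does not. The second term is the cost of pilots that no longer fit the final plan. Open questions include the regret on each individual network, efficient algorithms on planar networks, and upper bounds against a benchmark that also reacts to failures.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large Electronic Companion\end{center}

\section{Proof of Proposition~\ref{prop:sep}}

Let $X$ be a set of $n\ge2$ facilities. Order it by applying the splitting hypothesis recursively. Every prefix then shares at most $\sum_{k\ge0}\calO(((2/3)^kn)^\sigma)=\calO(n^\sigma)$ customers with the rest of $X$. The same bound holds for every cyclic window of this order.

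Charge each customer counted in $\partial X$ to one of its facilities in $X$. The cyclic windows of length $\lfloor n/2\rfloor$ have average charge within $D$ of $\partial X/2$, and consecutive windows differ in charge by at most $D$. Some window therefore has charge within $2D$ of $\partial X/2$. Let $X'$ be this window or its complement in $X$. A customer counted in $\partial X'$ is either charged to $X'$ or adjacent to both halves. Hence $\partial X'\le\partial X/2+\calO(n^\sigma)$.

Apply this bisection recursively, starting from $\partial\calF=0$. Since $\sigma<1$, a part of size $n$ has boundary at most $\sum_{k\ge0}2^{-k}\calO((2^kn)^\sigma)=\calO(n^\sigma)$. Number the facilities along the leaves of the bisection tree. An interval $I$ is a disjoint union of at most two parts per level. Since $\sigma>0$, summing their boundaries gives $\partial I=\calO(|I|^\sigma)$.\qed

\section{Proof of the upper bounds}\label{app:upper}

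Part (i) of both theorems follows from Lemmas~\ref{lem:pilots} and~\ref{lem:final}.

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Concentration.}
Changing one outcome changes $\cov(S)$ by at most $D$. A coupling and McDiarmid's inequality give, for every fixed $S$ and $x\ge0$,
\begin{equation}\label{eq:basic}
|F_f(S)-F_\eta(S)|\le D\sum_{i\in S}|f_i-\eta_i|,\qquad
\P\big[\pm(\cov(S)-F_\eta(S))\ge x\big]\le e^{-2x^2/(MD^2)} .
\end{equation}
Since $e^{-x}\le1-x/2$ on $[0,1]$, a random variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. By iteration and Markov's inequality, a finite adapted sequence $X_k\in[0,1]$ satisfies, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:tail}
\sum_k\E[X_k\mid\text{past}]\le2\sum_kX_k+2d .
\end{equation}

\paragraph{Parameters.}
We have $e_1=1/2$, and $e_t$ is nondecreasing and at most $1$. Since $b^{1+e_{T-1}}=M/d$,
\begin{equation}\label{eq:p1}
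\eps_1=b^{-1/2},\qquad \eps_tM\ge\eps_{T-1}M=R\ge\sqrt{dM}\qquad(t\le T-1).
\end{equation}
In particular, $1\le n_t\le M$. For $2\le t\le T-1$, we claim that
\begin{equation}\label{eq:p2}
k_t\rho_t=\calO(1),\qquad k_t\rho_t\eps_{t-1}M=\calO(R),\qquad k_tn_t^\sigma=\calO(R).
\end{equation}
In both versions, $k_tn_t=\calO(d/\eps_t^2)$, which gives the first bound. The second follows from $2e_t-e_{t-1}\le1$. Indeed, either $e_{t-1}=1-2^{1-t}$ and $e_t\le1-2^{-t}$, or $e_{t-1}=e_t=\bar e\le1$. For the third bound, $k_tn_t^\sigma$ is $\calO(db^{2e_t-1+\sigma})$ in the general version and $\calO(db^{2\sigma e_t})$ in the parametric version. Both exponents are at most $1$ because $e_t\le\bar e$.

\paragraph{The algorithm is well defined.}
The objective in Step 1 is lower semicontinuous on a simplex, and it is finite at the point mass on $\calF$. A minimizer therefore exists, and it has $p_i>0$ for all $i$. Write $\lambda=A\eps_{t-1}$ and $\widehat\Psi=\Psi_{\widehat f^{\,t-1}}$. The directional derivative toward the point mass on any $S'\supseteq O$ is nonnegative, which reads
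\begin{equation}\label{eq:design}
\E_q\widehat\Psi(S)+\lambda\sum_{i\in S'}\frac1{p_i}\le\widehat\Psi(S')+\lambda M .
\end{equation}

In both versions, $\sum_ip_iw_i\le M$; in the parametric one, this is because $\operatorname{tr}(\Sigma^+\Sigma)\le\ell$. Each zone is a singleton or has load at most $n_t$, so it contains at most $n_t$ facilities. Two consecutive zones have total load above $n_t$. The number $J(S)$ of zones of $S$ is thus at most $1+2(M+\sum_{i\in S}w_i)/n_t$, and
\begin{equation}\label{eq:zones}
\E_qJ(S)\le1+4M/n_t\le1/\rho_t .
\end{equation}
The probabilities in Step 3 therefore sum to at most one. A draw adds each $i\notin O$ with probability exactly $\rho_tp_i$.

Finally, $\Delta\le\xi M/2$ for large $M$. By Assumption~\ref{ass:slack}, the set $\calF$ is then a candidate for $O_T$.

\subsection{Proof of Lemma~\ref{lem:exchange}}

Let $S^\circ\supseteq O$ attain $W(O)$, and let $G=\Psi_\eta(S)-W(O)\ge0$. For $Z\subseteq\calF$, define the hybrid plan $H(Z)=(S\cap Z)\cup(S^\circ\setminus Z)$. If $Z\supseteq I_k$, then $H(Z)\supseteq O\cup(S\cap I_k)$.

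Assign each customer to one of its facilities. Let $v_i$ be the expected number of covered customers among those assigned to $i$ under $S$, minus the same quantity under $S^\circ$. Then $|v_i|\le D$. Let $u_i=\one\{i\in S\}-\one\{i\in S^\circ\}$, and write $u(Z)$ and $v(Z)$ for sums over $Z$. We have $|H(Z)|=|S^\circ|+u(Z)$. A customer not counted in $\partial Z$ has all its facilities in $Z$ or all outside $Z$, so $F_\eta(H(Z))\ge F_\eta(S^\circ)+v(Z)-\partial Z$. Hence
\begin{equation}\label{eq:hybrid}
\Psi_\eta(H(Z))-W(O)\le u(Z)+\phi(v(Z))+\Lambda\,\partial Z,
\end{equation}
where $\phi(v)=\Lambda(m-F_\eta(S^\circ)-v)_+-\Lambda(m-F_\eta(S^\circ))_+$. The function $\phi$ is convex and $\Lambda$-Lipschitz, with $\phi(0)=0$ and $u(\calF)+\phi(v(\calF))=G$.

Split the indices into two groups, $\{k:v(I_k)\ge0\}$ and $\{k:v(I_k)<0\}$. Fix a nonempty group $\mathcal K$. Let $X=\bigcup_{k\in\mathcal K}I_k$ and $X'=\calF\setminus X$. The values $v(I_k)$ have a common sign on $\mathcal K$. There are thus weights $\tau_k\ge0$, summing to one over $\mathcal K$, with $v(I_k)=\tau_kv(X)$.

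List $X'$ in increasing order. The partial sums of $v$ along this list go from $0$ to $v(X')$ in steps of size at most $D$. Cut the list where they first reach the successive cumulative sums of the numbers $\tau_kv(X')$, and let the last piece run to the end. This partitions $X'$ into consecutive, possibly empty pieces $X'_k$, $k\in\mathcal K$, with $|v(X'_k)-\tau_kv(X')|\le2D$.

The sets $Z_k=I_k\cup X'_k$ partition $\calF$ and satisfy $|v(Z_k)-\tau_kv(\calF)|\le2D$. By convexity, $\phi(v(Z_k))\le\tau_k\phi(v(\calF))+2\Lambda D$. Together, the sets $Z_k$ consist of at most $2J$ subintervals of $I_1,\dots,I_J$, so $\sum_k\partial Z_k\le2J\beta$. Summing Equation~\eqref{eq:hybrid} gives
\[
\sum_{k\in\mathcal K}\big[W(O\cup(S\cap I_k))-W(O)\big]\le G+2\Lambda JD+2\Lambda J\beta .
\]
Adding over the two groups proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:estimation}}

For $f\in\calH$, write $g_i=|f_i-\eta_i|$. For each $f$ we use $T$ probabilistic bounds, each of which fails with probability at most $e^{-d}$. Let $\calE$ be the event that all of them hold. Its complement has probability at most $T|\calH|e^{-d}\le T\delta/M$.

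\paragraph{Least squares.}
Reveal the outcomes one at a time, in order of opening. By Hoeffding's lemma, the process $\exp\sum_i[2(f_i-\eta_i)(Y_i-\eta_i)-g_i^2/2]$ is a supermartingale. By Ville's inequality, it stays below $e^d$ except with probability $e^{-d}$. For $f=\widehat f^{\,t}$, optimality then gives
\[
\sum_{i\in O_t}g_i^2\le2\sum_{i\in O_t}(f_i-\eta_i)(Y_i-\eta_i)\le\frac12\sum_{i\in O_t}g_i^2+d .
\]
Thus $\eta\in\calV_t$. By the triangle inequality,
\begin{equation}\label{eq:ls}
\sum_{i\in O_t}g_i^2\le8d\qquad\text{for all }f\in\calV_t .
\end{equation}
By Cauchy--Schwarz and Equation~\eqref{eq:p1}, this implies $\sum_{i\in O_t}g_i\le\sqrt{8dM}\le3\eps_tM$.

\paragraph{Period 1.}
Apply Equation~\eqref{eq:tail} to the variables $g_i^2\one\{i\in O_1\}$. For $f\in\calV_t$, Equation~\eqref{eq:ls} gives $(R/M)\sum_ig_i^2\le18d$, that is,
\begin{equation}\label{eq:first}
\sum_{i\in\calF}g_i^2\le18M/b .
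\end{equation}
Hence $\sum_ig_i\le5\eps_1M$.

\paragraph{Period $t\ge2$, general version.}
Consider a draw with current set $O$, marginals $p$ and selected pair $(S,I)$. Define
\[
B=\Big\{i\notin O:\frac{\eps_t}{p_i}<g_i\le\frac1{b\eps_t}\Big\},\qquad X=\sum_{i\in S\cap I\cap B}\frac{\eps_tg_i}{p_i},
\]
with $X=0$ if no pair is selected. Each term is at most $g_i^2\le1$, and also at most $w_i/b$. Since $I$ is a singleton or has load at most $b$, we have $X\in[0,1]$. The conditional mean of $X$ is $\rho_t\eps_t\sum_{i\in B}g_i$.

Different draws add different facilities. For $f\in\calV_t$, the $k_t$ variables $X$ thus sum to at most $8d$, by Equation~\eqref{eq:ls}. By Equation~\eqref{eq:tail}, some draw satisfies
\[
\sum_{i\in B}g_i\le\frac{18d}{k_t\rho_t\eps_t}\le90\,\eps_tM .
\]
For this draw, the facilities in $O$ have total error at most $3\eps_tM$. Those with $g_i>1/(b\eps_t)$ have total error at most $b\eps_t\sum_ig_i^2\le18\eps_tM$, by Equation~\eqref{eq:first}. Every remaining facility outside $B$ has $g_i\le\eps_t/p_i$. The claim follows since $90+3+18=111$.

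\paragraph{Period $t\ge2$, parametric version.}
Let $u$ be the vector of Definition~\ref{def:param} for the pair $(f,\eta)$. For a given draw, let $V=\sum_{i\notin O}p_ig_i^2\ge u^\top\Sigma u$. For $i\notin O$, the vector $x_i$ lies in the range of $\Sigma$. By Cauchy--Schwarz,
\[
g_i^2\le L^2(x_i^\top\Sigma^+x_i)(u^\top\Sigma u)\le L^2\ell\,w_iV/M .
\]
Since $I$ is a singleton or has load at most $n_t$, the variable
\[
X=\frac{\sum_{i\in(S\cap I)\setminus O}g_i^2}{\max\{1,\,5L^2\ell\rho_tV\}}
\]
lies in $[0,1]$. Its conditional mean is $\min\{\rho_tV,1/(5L^2\ell)\}$. For $f\in\calV_t$, these variables again sum to at most $8d$. By Equation~\eqref{eq:tail}, some draw has conditional mean at most $18d/k_t<1/(5L^2\ell)$. For this draw, $\rho_tV\le1/5$, that is, $V\le\eps_t^2M$. We conclude by using $g_i\le\eps_t/p_i+p_ig_i^2/\eps_t$ for $i\notin O$, and $\sum_{i\in O}g_i\le3\eps_tM$.\qed

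\subsection{Proof of Lemma~\ref{lem:pilots}}

We prove Equation~\eqref{eq:accuracy} on $\calE$ by induction. For $t=1$, it follows from Equation~\eqref{eq:basic} and the first part of Lemma~\ref{lem:estimation}.

Assume it for $t-1$, and consider any draw of period $t$, with current set $O$ and $\lambda=A\eps_{t-1}$. Since $\widehat f^{\,t-1}\in\calV_{t-1}$, every $S\supseteq O$ satisfies
\[
r(S)/2-\lambda M\le\widehat\Psi(S)-W(\emptyset)\le3r(S)/2+\lambda M .
\]
Substituting in Equation~\eqref{eq:design}, we obtain, for all $S'\supseteq O$,
\begin{equation}\label{eq:true}
\frac12\E_qr(S)+\lambda\sum_{i\in S'}\frac1{p_i}\le\frac32r(S')+3\lambda M .
\end{equation}
Now let $f\in\calV_t$ and $S'\supseteq O_t$. Apply Equation~\eqref{eq:true} to the draw given by Lemma~\ref{lem:estimation}. Since $r\ge0$ and $\eps_t\le\eps_{t-1}$,
\[
\Lambda|F_f(S')-F_\eta(S')|\le\Lambda D\Big(114\,\eps_tM+\frac{3\eps_t}{2\lambda}r(S')\Big)\le A\eps_tM+\frac{r(S')}2 .
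\]
This completes the induction.

For the second claim, let $U=W(O)-W(\emptyset)\ge0$ before a draw of period $t$, and let $U'$ be its value afterwards. Lemma~\ref{lem:exchange} with $\beta=\kappa n_t^\sigma\log M$ and Equation~\eqref{eq:zones} give, for every history,
\[
\E[U'-U\mid\text{past}]\le2\rho_t\big(\E_qr(S)-U\big)+4\Lambda(\beta+D).
\]
On $\calE$, take $S'$ to be the best completion of $O$ in Equation~\eqref{eq:true}. This gives $\E_qr(S)\le3U+6\lambda M$. Outside $\calE$, we use $r\le M+\Lambda m=\calO(M)$ and $\P(\calE^c)=\calO(1/M)$. Therefore
\[
\E U'\le(1+4\rho_t)\,\E U+\calO\big(\rho_t\eps_{t-1}M+n_t^\sigma\log M\big).
\]
After period 1, we have $U\le|O_1|$, because $\Psi_\eta(S\cup O_1)\le\Psi_\eta(S)+|O_1|$ for all $S$. So $\E U\le R$ at that point. By Equation~\eqref{eq:p2}, the product of the factors $1+4\rho_t$ over all draws is $\calO(1)$, and the additive terms sum to $\calO(R\log M)$.\qed

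\subsection{Proof of Lemma~\ref{lem:final}}

\paragraph{Feasibility.}
Fix the internal randomness of the algorithm, which is independent of the outcomes. The set $O_T$ is then a function of $(\widehat f^{\,1},\dots,\widehat f^{\,T-1})$. It thus belongs to a fixed family of at most $|\calH|^{T-1}\le e^{Td}$ sets. By Equation~\eqref{eq:basic}, all sets $S$ in this family satisfy $\cov(S)\ge F_\eta(S)-\Delta$, except with probability $e^{Td}e^{-2Td}\le\delta/M$. On $\calE$, we have $\eta\in\calV_{T-1}$ and so $F_\eta(O_T)\ge m+\Delta$. The target is missed with probability at most $(T+1)\delta/M\le\delta$.

\paragraph{Closing a coverage gap.}
Suppose that $x\ge0$ and $F_f(S)\ge m+\Delta-x$ for all $f\in\calV_{T-1}$. We claim that some $k=\lceil\Lambda(x+Dd)\rceil$ additional facilities raise all these values to at least $m+\Delta$.

Add $k$ independent, uniformly random facilities, and fix $f$. While $F_f$ is below $m+\Delta$, the next gain lies in $[0,D]$. Its conditional mean is at least $\xi/2$, by submodularity and Assumption~\ref{ass:slack}. The conditional mean of $e^{-\text{gain}/D}$ is then at most $e^{-1/(\Lambda D)}$. If $F_f$ is still below $m+\Delta$ after $k$ steps, the total gain is below $x$. This has probability at most $e^{x/D-k/(\Lambda D)}\le e^{-d}<1/|\calH|$. A union bound proves the claim.

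\paragraph{Cost.}
Let $S^\circ$ attain $W(O_{T-1})$, and let $U=r(S^\circ)=W(O_{T-1})-W(\emptyset)$. On $\calE$, Equations~\eqref{eq:accuracy} and~\eqref{eq:p1} allow us to apply the claim to $S^\circ$ with
\[
x=(m-F_\eta(S^\circ))_++\Delta+(U/2+AR)/\Lambda .
\]
Since $\Delta+d=\calO(R)$, we get
\[
|O_T|\le\Psi_\eta(S^\circ)+U/2+\calO(R)=W(\emptyset)+3U/2+\calO(R).
\]
The complement of $\calE$ contributes $\calO(1)$ to $\E|O_T|$. Finally, the benchmark's set covers $m$ customers with probability at least $1/2$. By Equation~\eqref{eq:basic}, its expected coverage is at least $m-D\sqrt M$. Hence $W(\emptyset)\le\widehat m(\eta)+\Lambda D\sqrt M$.\qed

\begin{remark}[Infinite classes]\label{rem:infinite}
Replace $\calH$ by a finite subset that is $\delta/(2M^2)$-dense in the sup norm, and run the algorithm with $\delta/2$. Moving $\eta$ to a nearest point of this subset changes the law of the outcomes by at most $\delta/(2M)$ in total variation. It also changes $\Psi_\eta$ by $\calO(1)$. Feasibility and the regret bound are therefore preserved. If $\calH$ has pseudo-dimension $p\ge1$, then Sauer's lemma, applied to pairs of a facility and a grid threshold, gives such a subset with log-cardinality $\calO(p\log(M/\delta))$.
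\end{remark}

\section{Proof of the lower bounds}\label{app:lower}

We use the following standard representation. Suppose that the facilities in a group have a common success probability. We may then draw one i.i.d.\ sequence for the group in advance, and give its $k$th entry to the $k$th facility opened from the group.

\subsection{Proof of Lemma~\ref{lem:geometry}}

\paragraph{Step 1: Parameters.}
Let $s=N^{2/(4-\sigma)}$ in the general case and $s=N^{2/(1+2\sigma)}$ in the parametric case. In both cases, $s=o(N)$. Let $h$ and $P$ be the smallest powers of two strictly above $s^\sigma$ and $s^{1-\sigma}$, respectively. Let $K=P$ in the general case and $K=2$ in the parametric case. Set $B=\log_2K\ge1$ and $n=hP/K\ge h$.

Let $N'$ be the largest multiple of $hP$ not exceeding $N$. For large $N$, we have $N'\ge N/2$, $N'/K\ge8n$ and $h\ge8$. We will construct a block whose prior-average deficit is
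\begin{equation}\label{eq:goal}
\Omega\Big(\min\Big\{Kh,\ \frac{N}{K\sqrt n}\Big\}\Big).
\end{equation}
In the general case, $n=h$ and both terms are $\Theta(s)$. In the parametric case, $n=\Theta(s)$ and both terms are $\Theta(s^\sigma)$. These are the claimed rates.

\paragraph{Step 2: A graph of districts.}
We build a graph of maximum degree at most $6$ on $N'$ \emph{districts}. Each district $v$ has a type $\tau(v)\in\{0,1\}^B$, and each of the $K$ types appears $N'/K$ times. Let $e(U)$ be the number of edges leaving a set $U$ of districts. The graph has two properties, with absolute constants.
\begin{itemize}
\item[(a)] If $e(U)\le c_1h$, then one of the sets $U$ and $U^c$ has fewer than $n/2$ districts of every type.
\item[(b)] The districts can be ordered so that any set $U$ of $x$ consecutive districts has $e(U)=\calO(x^\sigma)$.
\end{itemize}

There is $c_0\in(0,1]$ such that, for all large even $h$, some $3$-regular graph on $h$ vertices has at least $c_0|U|$ edges leaving each set $U$ with $|U|\le h/2$ (Bollob\'as 1988). Take $N'/(hP)$ copies of this graph, called layers. Join corresponding vertices in consecutive layers. Extend each of these vertices into a path of $P$ districts, of which it is the root. Assign types cyclically along each path.

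To prove (a), let $c_1=c_0/5$ and $e(U)\le c_1h$. In each layer, $U$ splits the roots into a majority side and a minority side. By expansion, the minority sides contain at most $e(U)/c_0\le h/5$ roots in total. Consecutive layers have the same majority side, since otherwise at least $3h/5$ edges between them would be cut. Say this side is $U^c$. A path that meets $U$ has its root in $U$ or contains a cut edge. At most $2h/5$ paths therefore meet $U$, and each has $P/K$ districts of each type. This proves (a).

To prove (b), order the districts by layer, then by path, then along the path. A set $U$ of $x$ consecutive districts meets at most $x/P+2$ paths, so $e(U)=\calO(x/P+1)$. Also, $e(U)=\calO(h)$, since every cut edge touches the first or the last layer that $U$ meets. Finally, $h\le2(hP)^\sigma$ implies $\min\{x/P,h\}\le2x^\sigma$.

\emph{A planar alternative.} In the general case with $\sigma=1/2$, we have $h=P=K=n$. We may instead use a grid with $h$ rows and $N'/h$ columns, with types assigned cyclically by column. If $e(U)\le h/5$, some row contains no cut edge; say it lies in $U^c$. Every column that meets $U$ then contains a cut edge. A maximal horizontal run in $U$ thus has length at most $h/5$, contains each type at most once, and ends in a cut edge. There are at most $h/5$ such runs, which gives (a). For (b), traverse consecutive $h\times h$ squares, each recursively by quadrants. An interval of $x$ districts is then a union of at most one run of whole squares and $\calO(1)$ dyadic squares of each side length up to $\sqrt x$.

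\paragraph{Step 3: Facilities and customers.}
Each district $v$ has $2B$ binary variables $y_{v,l}$ and $z_{v,l}$, for $l=1,\dots,B$. Each variable has two facilities, one per value, written for instance $[y_{v,l}=0]$ and $[y_{v,l}=1]$. These two facilities always succeed and share two customers. The district also has one uncertain facility, called its \emph{trial}.

We add one shared customer for each of the following pairs, called \emph{conflicts}:
\begin{itemize}
\item[--] $[y_{v,l}=0]$ and $[y_{v',l}=1]$, for each $l$ and each ordered pair $(v,v')$ of neighbors;
\item[--] $[z_{v,l}=1]$ and $[y_{v,l}=1-\tau(v)_l]$, for each $l$;
\item[--] $[z_{v,l}=1]$ and $[z_{v,l-1}=0]$, for each $l\ge2$;
\item[--] the trial of $v$ and $[z_{v,B}=0]$.
\end{itemize}
Each facility is in at most seven conflicts. Add private customers so that each variable facility has exactly $10$ customers and each trial has exactly $18$.

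There are $N'(4B+1)\le7N\log N$ facilities. Number them district by district. Each district and each edge involves $\calO(B)$ customers, so (b) gives $\partial I\le\kappa_0|I|^\sigma\log N$.

A conflict is \emph{active} if both its facilities are opened and successful. A variable is \emph{set} if exactly one of its facilities is opened. Let the \emph{waste} $\omega$ be the number of active conflicts plus the number of variables that are not set.

Each customer has at most two facilities. Coverage is thus the total degree of the opened successful facilities, minus the number of doubly covered customers. Apart from conflicts, a variable contributes a profit of $10-9=1$ if it is set. It contributes $0$ if neither facility is opened, and $20-2-18=0$ if both are. Therefore
\begin{equation}\label{eq:profit}
\text{profit}=2BN'-\omega+\sum_{\text{opened trials }i}(18Y_i-9).
\end{equation}

\paragraph{Step 4: Exploring many types is wasteful.}
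Call a type \emph{explored} if at least $n$ of its trials are opened and successful. Let $X$ be the number of explored types. We claim that, for any opened set and any outcomes,
\begin{equation}\label{eq:waste}
X\le1+(4+12/c_1)\,\omega/h .
\end{equation}

Call a district \emph{defective} if it has a variable that is not set or a facility in an active conflict. There are at most $2\omega$ defective districts. Every other district $v$ has a well-defined \emph{layout} $y_v\in\{0,1\}^B$. Let $U_\tau$ be the set of non-defective districts with layout $\tau$.

Non-defective neighbors have the same layout. Every edge leaving $U_\tau$ thus ends in a defective district, and $\sum_\tau e(U_\tau)\le12\omega$. Next, suppose that the trial of a non-defective district $v$ is opened and successful. The conflicts force $z_{v,B}=1$, then $z_{v,l}=1$ for all $l$, and then $y_v=\tau(v)$.

At most $4\omega/n\le4\omega/h$ types have $n/2$ or more defective districts. For every other explored type $\tau$, the set $U_\tau$ contains at least $n/2$ districts of type $\tau$. Suppose there are at least two such types. For each of them, the complement of $U_\tau$ contains at least $n/2$ districts of another such type, so (a) gives $e(U_\tau)>c_1h$. The number of such types is therefore at most $\max\{1,12\omega/(c_1h)\}$. This proves Equation~\eqref{eq:waste}.

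\paragraph{Step 5: Not exploring is costly.}
Let $\gamma=1/(100\sqrt n)$. Under the null model, denoted $\varnothing$, all trials succeed with probability $1/2$. Under model $\tau\in\{0,1\}^B$, the trials of type $\tau$ succeed with probability $1/2+\gamma$ instead. The prior puts mass $1/2$ on the null and $1/(2K)$ on each type. For $K=2$, this class is parametric with $\ell=2$ and $L=1$: take $x_i$ to be the indicator vector of the type for trials, and zero otherwise.

Under model $\tau$, consider the following fixed set. It has layout $\tau$ everywhere, with $z_{v,l}=1$ exactly in the districts of type $\tau$, and it opens exactly the trials of those districts. It has zero waste. Let $N_\tau$ be the number of trials of type $\tau$ that a policy opens. Each outcome is independent of the decision to open its facility, so Equation~\eqref{eq:profit} shows that the deficits are
\[
\mathcal D_\varnothing=\E_\varnothing\,\omega,\qquad \mathcal D_\tau=\E_\tau\omega+18\gamma\,\E_\tau[N'/K-N_\tau].
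\]

Suppose that the average of $\P_\tau[N_\tau<4n]$ over $\tau$ is at least $1/5$. Since $N'/K\ge8n$, the average of $\mathcal D_\tau$ is then $\Omega(\gamma N/K)$, and Equation~\eqref{eq:goal} holds.

Suppose instead that this average is below $1/5$. Let $G_\tau$ be the event that $N_\tau\ge4n$ and that at least $n$ of the first $4n$ outcomes of type $\tau$ are successes. By Hoeffding's inequality, the second condition fails with probability at most $e^{-n/2}<0.02$.

The event $G_\tau$ is determined by the policy's randomness, the sequences of the other types, and the first $4n$ entries for type $\tau$. The laws of these variables under $\tau$ and under the null have Kullback--Leibler divergence at most $4n\cdot4\gamma^2$. By Pinsker's inequality, $|\P_\tau(G_\tau)-\P_\varnothing(G_\tau)|\le\gamma\sqrt{8n}<0.03$. Therefore
\[
\E_\varnothing X\ge\sum_\tau\P_\varnothing(G_\tau)\ge K(1-0.2-0.02-0.03)=\frac{3K}4\ge1+\frac K4 .
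\]
By Equation~\eqref{eq:waste}, $\mathcal D_\varnothing=\Omega(Kh)$, and Equation~\eqref{eq:goal} holds again.\qed

\subsection{Proof of Lemma~\ref{lem:horizon}}

Take $N$ facilities, each with $18$ private customers and a common success probability $1/2+\gamma$. If $\gamma<0$, each opened facility adds $18|\gamma|$ to the deficit. If $\gamma>0$, each unopened facility adds $18\gamma$.

Let $\beta=N^{1/(2-2^{1-T})}$ and $u_t=\beta^{2-2^{1-t}}$, so that $u_0=1$ and $u_T=N$. Let $\gamma_t=1/(4\sqrt{u_{t-1}})$, so that $\gamma_tu_t=\beta/4$. The prior on $\gamma$ is uniform on $\{-\gamma_1,\dots,-\gamma_T,+\gamma_T\}$.

Let $G_t$ be the event that $t$ is the first period with $|O_t|>u_t/2$. Let $G_{T+1}$ be the event that there is no such period. Pair $G_t$ with the model $-\gamma_t$ for $t\le T$, and pair $G_{T+1}$ with $+\gamma_T$. For each pair $(G,\gamma)$, the deficit under $\gamma$ is at least $(9\beta/4)\P_\gamma(G)$.

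Under $\gamma=0$, one of these events, $G$, has probability at least $1/(T+1)$. Let its paired model be $\gamma=\pm\gamma_t$. The event $G$ is determined by the policy's randomness and the first $\lfloor u_{t-1}\rfloor$ outcomes. Applying Cauchy--Schwarz to the likelihood ratio of these outcomes gives
\[
\P_0(G)^2\le\P_\gamma(G)\,(1-4\gamma_t^2)^{-u_{t-1}}\le\tfrac43\,\P_\gamma(G).
\]
All deficits are nonnegative, so the prior-average deficit is $\Omega(\beta/T^3)$.\qed

\subsection{Proof of Theorems~\ref{thm:general} and~\ref{thm:param}, parts (ii) and (iii)}

Let $J=\lfloor d/\log M\rfloor-3\ge d/(5\log M)$ and $N=\lfloor M/(100d)\rfloor$. If the second term attains the maximum in $a$, take the block of Lemma~\ref{lem:geometry}; its condition on $\sigma$ holds because $a>1/2$. Otherwise, take the block of Lemma~\ref{lem:horizon}.

Form $J$ disjoint copies of the block. They use at most $M/10$ facilities and have at most $1.8M$ customers. Let all other facilities be \emph{reserve} facilities, which always succeed and have nine private customers each. Number the facilities copy by copy, followed by the reserve. Let $m=2M$, and let $\calH$ be the product of the $J$ model classes.

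Assumption~\ref{ass:geometry} holds with $\kappa=2\kappa_0$, since an interval cuts at most two copies. Assumption~\ref{ass:slack} holds with $\xi=1$, since the reserve covers at least $8M$ customers. Assumption~\ref{ass:class} holds since $\log(|\calH|M/\delta)\le(J+3)\log M\le d$. When $d=4\log M$, we have $J=1$, so the class is parametric whenever the block is.

Reserve facilities have zero profit. Let $\Pi^*(\eta)$ be the sum, over the copies, of the largest expected profit of a fixed set. Open these best sets, and add reserve facilities until the expected coverage first reaches $m+18\sqrt{M\log M}$. By Equation~\eqref{eq:basic}, the target is missed with probability at most $M^{-2}\le\delta$. Hence
\[
9\,\widehat m(\eta)\le m+18\sqrt{M\log M}+9-\Pi^*(\eta).
\]

A feasible policy has expected coverage at least $(1-\delta)m\ge m-2\sqrt M$. Let $\Pi$ be its profit. Then $9\,\E_\eta|O_T|\ge m-2\sqrt M-\E_\eta\Pi$, and so
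\[
9\big(\E_\eta|O_T|-\widehat m(\eta)\big)\ge\Pi^*(\eta)-\E_\eta\Pi-\calO(\sqrt{M\log M}).
\]

Draw the models of the copies independently from the block's prior. The policy induces a policy on each copy, with the same number of periods, by simulating the other copies internally. The prior average of $\Pi^*(\eta)-\E_\eta\Pi$ is therefore $\Omega(JN^a)=\Omega(d^{1-a}M^a/\log M)$. This dominates $\sqrt{M\log M}$ because $a>1/2$, which proves (ii). Lemma~\ref{lem:geometry} places no limit on the number of periods, which proves (iii).\qed

\end{document}
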